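# Universal phylogenetic networks under the Kimura 3-parameter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangle-free level-1 semi-directed networks are identifiable from site-pattern distributions under the Jukes–Cantor and Kimura constraints, provided that they compete only with one another. We show that under the Kimura 3-parameter constraints this proviso cannot be dropped at any parameter value. In our setting each edge has its own three positive substitution rates, and inheritance probabilities lie strictly between 0 and 1. For any finite set of networks on $n\ge4$ leaves, we construct one triangle-free network, of high level, whose model is full-dimensional and contains all of their models in its interior. Hence the set of all network distributions is open, and each of its points is generated by a network that displays every binary tree. We also construct a network that has a prescribed leaf as an outgroup and reproduces every network on the same leaves on a non-empty open set of parameters, even if that leaf is a hybrid there. Finally, 45 reticulations suffice to destroy any one non-trivial split of a binary tree without changing its distribution. None of the three constructions is possible under the Jukes–Cantor or Kimura 2-parameter constraints.

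**Keywords:** phylogenetic networks · identifiability · Kimura 3-parameter model · Markov processes

## 1 Introduction

Hybridization and lateral gene transfer produce histories that are networks rather than trees. A network-based Markov model turns such a history into a probability distribution on the columns of a DNA alignment, and the history can be inferred only as far as this distribution determines it. Building on Gross and Long (2018) and Hollering and Sullivant (2021), Gross et al. (2021) proved the following for the Jukes–Cantor (JC), Kimura 2-parameter (K2P) and Kimura 3-parameter (K3P) constraints.

**Theorem 1** (Gross et al. 2021). *Fix $n$ and $r$. Under JC, K2P or K3P, the semi-directed network is generically identifiable among the triangle-free level-1 networks with $n$ leaves and $r$ reticulations.*

To apply Theorem 1, one must know beforehand that the history is level-1. Gross et al. ask whether the theorem extends to higher level. They also note that the Kimura constraints separate some network varieties that are nested under JC.

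Within level 1, Theorem 1 has since been strengthened. Brits et al. (2026) prove identifiability at every positive parameter value, up to the orientation of triangles, and Casanellas et al. (2026) treat further equivariant models.

Beyond level 1, Englander et al. (2025) prove generic identifiability of triangle-free, strongly tree-child level-2 networks under JC. They also show that under JC and K2P, with positive parameters, the distribution determines the displayed quartets and the tree of blobs of a network of any level. Under JC, Brits et al. (2026) show that a tree shares no distribution with any other network, apart from those obtained by inserting 2-blobs. The known obstructions are local: stacked reticulations and 2-blobs (Sullivant 2025), and triangles (Currie et al. 2026).

We show that K3P behaves very differently. Unless stated otherwise, $\mathcal M_N$ denotes the K3P model of a network $N$ in which every edge has its own three positive rates and a positive, finite length, and every inheritance probability lies in $(0,1)$. Interiors are taken in the affine space of dimension $4^{n-1}-1$ defined by the symmetries of K3P. A network *contains* $U$ if it has a subdivision of $U$ as a subgraph, with the same labelled leaves. An *outgroup* is a leaf that is a child of the root.

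**Theorem 2.** *Let $\mathcal N$ be a finite set of networks on the same $n\ge4$ leaves. There is a triangle-free network $U$ such that, under K3P, $\mathcal M_N$ lies in the interior of $\mathcal M_U$ for every $N\in\mathcal N$. The same holds for every network that contains $U$.*

For example, $\mathcal N$ may consist of all level-1 networks on $n$ leaves. It is easy to obtain $\mathcal M_N$ from a larger network by letting inheritance probabilities tend to zero. The theorem says that no limit is needed, because the effects of the additional reticulations can cancel exactly.

**Corollary 1.** *Under K3P, the union of all network models on $n\ge4$ given leaves is open. Each of its points is generated by a triangle-free network that displays every binary tree on these leaves, and so has no non-trivial split.*

Thus, without a restriction on the network, even an exactly known K3P distribution never certifies that the history is a tree, that it has a given non-trivial split, or that it fails to display a given quartet. The next result shows that the hybrids can be misplaced as well.

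**Theorem 3.** *Let $o$ be one of $n\ge4$ leaves. For every sufficiently large $r$ there is a triangle-free network $U_o$, with exactly $r$ reticulations and with outgroup $o$, that has the following property under K3P. For every network $N$ on the same leaves, a non-empty open set of parameters of $N$ gives distributions in $\mathcal M_{U_o}$. This set includes*

1. *for any fixed edge parameters, all inheritance probabilities sufficiently close to 0 or 1;*
2. *for any fixed parameters on the pendant edges, all choices in which the other edges are sufficiently short, whatever the inheritance probabilities.*

Take $N$ to be any triangle-free network with $r$ reticulations, and take $o$ below a reticulation. In the semi-directed network of $N$, undirected edges connect $o$ to a reticulation. In that of $U_o$ they do not. So if "level-1" is deleted from Theorem 1 and $r$ is large, the K3P statement fails for *every* network in the class.

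The networks in Theorems 2 and 3 are very large, but splits are already lost at a fixed level.

**Theorem 4.** *Let $T$ be a binary tree with a non-trivial split $A-B$. There is a network with 45 reticulations that displays a tree without this split and whose K3P model contains $\mathcal M_T$.*

The closest earlier results concern mixtures. Matsen and Steel (2007) showed that a two-state mixture on one tree can mimic another tree. Štefankovič and Vigoda (2007) showed that K3P, unlike JC and K2P, has non-identifiable mixtures. Their mixture components are chosen freely, whereas the displayed trees of a network share their edges and are selected by independent local choices. We also recall an informal report by A. Kriebel of coincidences between a three-leaf tree and a level-2 network under the Kimura constraints. We have not been able to consult it and do not use it, and we claim no priority for three-leaf examples.

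Section 2 describes networks as circuits and shows that boundary parameters may be used during a construction. Section 3 gives the basic building block and proves Theorem 4. Section 4 studies products of these blocks. Section 5 proves Theorems 2 and 3 by induction over the vertices of the network.

## 2 Preliminaries

### 2.1 Graph theory terminology

A *network* on a leaf set $\mathcal X$ is an acyclic directed graph without parallel edges. It has one root, of out-degree two. Its other vertices are the leaves (in-degree one, out-degree zero), *tree vertices* (in-degree one, out-degree two) and *reticulations* (in-degree two, out-degree one). Its *level* is the largest number of reticulations in a biconnected component.

The *semi-directed network* is obtained by suppressing the root and keeping directions only on the edges that enter reticulations. A network is *triangle-free* if, once the root is suppressed, every undirected cycle has length at least four. A *split* is a bipartition of $\mathcal X$ induced by a cut-edge. It is *non-trivial* if both parts have at least two leaves.

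Inside proofs we allow parallel edges. The following lemma removes them at the end.

**Lemma 1.** *Let $U_1,\dots,U_k$ be networks on the same $n\ge4$ leaves, possibly with parallel edges. For every sufficiently large $r$, some triangle-free network with exactly $r$ reticulations contains all of them. A common outgroup of the $U_i$ can be kept as an outgroup.*

*Proof.* Repeating a network if necessary, assume $k\ge2$. To join two networks, give their roots a new common parent, and lead the two pendant edges of each leaf into a new reticulation above that leaf. If $o$ is a common outgroup, first delete $o$ and the root from both networks, join what remains, and then add a new root with child $o$. Repeated joining gives a network that contains every $U_i$ and has a cycle.

Consider its undirected graph with the root suppressed. For any cycle, we can choose an edge $e$ of the cycle and a pendant edge $f$, not that of an outgroup, that have no common endpoint. This is clear for cycles of length at least three, and a shorter cycle meets at most one pendant edge. Subdivide $e$ and $f$ and add an edge from the first new vertex to the second.

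This step lengthens the chosen cycle, creates only cycles of length at least four, and creates no directed cycle. Finitely many steps remove all cycles of length at most three. Each further step adds one reticulation. ∎

### 2.2 Network-based Markov models

We use Fourier coordinates (Evans and Speed 1993). Let $G=\mathbb Z_2\times\mathbb Z_2$ and $G^*=G\setminus\{0\}$. We call the elements of $G$ *charges*, and write $|\omega|$ for the sum of the entries of a tuple $\omega$ of charges.

A K3P transition matrix is described by its eigenvalues $a(g)$, $g\in G$, where $a(0)=1$. If the three rates multiplied by the edge length are $\lambda_1,\lambda_2,\lambda_3$, the other eigenvalues are $e^{-2(\lambda_i+\lambda_j)}$ for $i<j$. Positive rates and lengths therefore correspond to the open set
$$P=\{a:\ 0<a(g)<1\ \text{ and }\ a(g+k)>a(g)a(k)\ \text{ for all distinct } g,k\in G^*\}.$$
Let $\overline P$ be defined by the corresponding weak inequalities. Both sets are closed under coordinatewise products and square roots. A scalar multiple of $a$ always leaves $a(0)=1$ unchanged.

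The parameter space $\Theta_N$ assigns some $a_e\in P$ to each edge, and probabilities $\delta,1-\delta\in(0,1)$ to the two edges entering each reticulation. It is an open subset of the K3P parameter space of Gross et al. (2021). The set $\overline\Theta_N$ of *boundary-inclusive parameters* uses $\overline P$ and $[0,1]$ instead.

Keep one incoming edge at each reticulation, independently and with the given probabilities. The tree on $\mathcal X$ that results is a *displayed tree*. For $\omega\in G^{\mathcal X}$ with $|\omega|=0$, let $\omega_e$ be the total charge of the leaves below a kept edge $e$. The distribution at the leaves has the coordinates
$$q(\omega)=\mathbb E\prod_{e\text{ kept}}a_e(\omega_e),\tag{1}$$
and its other Fourier coordinates vanish. Let $\mathbb A_{\mathcal X}$ be the affine space of real functions $q$ on the zero-sum patterns with $q(0)=1$. Formula (1) defines a polynomial map $\psi_N$ into $\mathbb A_{\mathcal X}$, and $\mathcal M_N=\psi_N(\Theta_N)$. All the coordinates (1) are positive on $\mathcal M_N$.

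A class of networks is *generically identifiable* if, whenever $N_1$ and $N_2$ in the class have distinct semi-directed networks, $\psi_{N_1}^{-1}(\mathcal M_{N_2})$ has measure zero.

### 2.3 Regular points

Let $\mathcal R_U$ be the set of points $\psi_U(\theta)$ such that $\theta\in\Theta_U$ and $\psi_U:\Theta_U\to\mathbb A_{\mathcal X}$ is a submersion at $\theta$. Then $\mathcal R_U$ is open in $\mathbb A_{\mathcal X}$ and contained in $\mathcal M_U$.

**Lemma 2.** *Let $s\mapsto\theta(s)\in\overline\Theta_U$ be smooth on an open subset of a Euclidean space. Suppose that $s\mapsto\psi_U(\theta(s))$ is a submersion at $s_0$, with value $q$. Then $q\in\mathcal R_{U'}$ for every network $U'$ that contains $U$, including $U$ itself. In particular, $\mathcal R_U\subseteq\mathcal R_{U'}$.*

*Proof.* We first extend $\theta(s)$ to $U'$. On the path that subdivides an edge $e$, put $a_e$ on one edge and $(1,1,1)$ on the others. Give probability 0 to each reticulation edge that enters the subdivision from outside, and fix the remaining parameters arbitrarily. This does not change (1), so we may assume $U'=U$.

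For $\theta\in\overline\Theta_U$, define $\theta_\tau$ by the substitutions
$$\delta\mapsto(1-2\tau)\delta+\tau,\qquad a\mapsto(1-\tau)b,\quad\text{where } b(g)=(1-\tau)a(g)+\tau .$$
For $0<\tau<1/2$ and distinct $g,k\in G^*$ we have $0<b(g)\le1$ and
$$b(g+k)-b(g)b(k)=(1-\tau)\big(a(g+k)-a(g)a(k)\big)+\tau(1-\tau)(1-a(g))(1-a(k))\ge0 .$$
Hence $(1-\tau)b\in P$ and $\theta_\tau\in\Theta_U$.

Apply the implicit function theorem to $F(s,\tau)=\psi_U(\theta(s)_\tau)$ at $(s_0,0)$. For small $\tau>0$ there is an $s$ at which $F(s,\tau)=q$ and $\partial F/\partial s$ is surjective. By the chain rule, $\psi_U$ is a submersion at $\theta(s)_\tau$. ∎

### 2.4 Networks as circuits

We read a network from the leaves to the root, as a *circuit* whose *wires* carry charges. Circuits act linearly on the real vector spaces with bases $|g_1,\dots,g_m\rangle$, one entry for each wire. There are three operations:

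- an *edge* with parameter $a\in\overline P$ sends $|g\rangle$ to $a(g)|g\rangle$;
- a *fork* with probability $\delta\in[0,1]$ sends $|g\rangle$ to $(1-\delta)|g,0\rangle+\delta|0,g\rangle$, and we call its second output the *side wire*;
- a *merge* sends $|g,k\rangle$ to $|g+k\rangle$.

Suppose that a circuit starts with one wire per leaf and ends with a merge that leaves a single wire. It then describes a network, possibly with parallel edges, together with a point of $\overline\Theta$. Forks are reticulations, the last merge is the root, and the other merges are tree vertices. Consecutive edge parameters are multiplied, and missing ones are $(1,1,1)$. Expanding the forks shows that $q(\omega)$ is the coefficient of $|0\rangle$ in the image of $|\omega\rangle$.

The *filter* $f_g$ is the edge with $a(k)=1$ for $k\in\{0,g\}$ and $a(k)=0$ otherwise. We have $cf_g\in\overline P$ for all $c\in[0,1]$ and $g\in G$. To *discard* a wire, we apply $f_0$ to it and merge it into another wire.

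## 3 Attaching one lineage to another

Consider wires $0,1,\dots,m$. Let $D_i(\beta)$ multiply a basis state by $\beta$ if wire $i$ has non-zero charge, and by 1 otherwise. For $\beta\in[0,1]$ this is an edge.

For $i\ge1$ and $\rho\in\mathbb R^{G\times G^*}$, define the *attachment operator* $E_i(\rho)$ on wires $0$ and $i$ by
$$E_i(\rho)|k,g\rangle=\rho(k,g)\,|k+g,0\rangle\quad(g\ne0),\qquad E_i(\rho)|k,0\rangle=0 .$$
It acts as the identity on the other wires. Let $\mathbf 1$ be the all-ones array, and put $S_i=E_i(\mathbf 1)$. The following facts are immediate.

- A product of attachment operators in which an index is repeated is zero.
- For $i\ge1$ we have $D_i(\beta)E_i(\rho)=E_i(\rho)$ and $E_i(\rho)D_i(\beta)=\beta E_i(\rho)$.
- For distinct $i,j\ge1$, each of $S_i,D_i(\beta)$ commutes with each of $S_j,D_j(\beta')$.

Forking wire $i$ with probability $\pi$ and merging the side wire into wire 0 gives the operator $J_i(\pi)=D_i(1-\pi)+\pi S_i$. By the facts above,
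$$D_i(0)\,\big(1+E_i(\rho)\big)\,J_i(\pi)=D_i(0)+E_i\big(\pi\mathbf 1+(1-\pi)\rho\big).\tag{2}$$

For $0<\mu<1$, consider the open cone
$$\mathcal C_\mu=\{\rho:\ \rho(k,g)>\mu\,\rho(0,g)>0\ \text{ for all }k,g\in G^*\}.$$
It contains $\mathbf 1$. The next lemma therefore lets us perturb an ordinary attachment in every direction. This is where we need a separate filter for each charge, which JC and K2P do not provide.

**Lemma 3.** *Let $i_1,\dots,i_L\in\{1,\dots,m\}$. There is a circuit with $21L$ forks, whose shape depends only on $m$ and this word, with the following property. Given $0<\mu<1$ and $\rho_1,\dots,\rho_L\in\mathcal C_\mu$, for all sufficiently small $\varepsilon>0$ the circuit has parameters for which its operator is*
$$D_0(\mu^2)\prod_{i=1}^mD_i(\mu)\ \cdot\ \big(1+\varepsilon E_{i_1}(\rho_1)\big)\cdots\big(1+\varepsilon E_{i_L}(\rho_L)\big).$$
*For fixed $\mu$ and $\varepsilon$, these parameters depend smoothly on $\rho_1,\dots,\rho_L$ near the given values.*

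*Proof.* Choose $\nu\in(0,1)$ with $(1-\nu)^{12L}\ge\mu$. We use two kinds of blocks on wires $0$ and $i$, each with an adjustable number $c\in[0,1]$.

*The block for $g\in G^*$.* Fork wire $i$ with probability $\nu$, apply $cf_g$ to the side wire, and merge the side wire into wire 0. The operator is
$$D_i(1-\nu)\big(1+c\nu E_i(\mathbf 1_g)\big),$$
where $\mathbf 1_g$ is the indicator of $G\times\{g\}$.

*The block for $(k,g)\in G^*\times G^*$.* Fork wires $0$ and $i$, each with probability $\nu$. Apply $f_k$ to the first side wire and $cf_g$ to the second. Merge the two side wires, apply $f_{k+g}$, and merge the result into wire 0. A charge $k$ or $g$ that travels alone is stopped by $f_{k+g}$, but the two pass together. The operator is therefore
$$D_0(1-\nu)D_i(1-\nu)+c\nu^2E_i(\mathbf 1_{k,g}),$$
where $\mathbf 1_{k,g}$ is the indicator of $(k,g)$. This equals $D_0(1-\nu)D_i(1-\nu)\big(1+c\kappa E_i(\mathbf 1_{k,g})\big)$ for a constant $\kappa>0$.

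Begin the circuit with $D_0(\mu)$. Then, for each of the letters $i_L,\dots,i_1$ in turn, apply all twelve blocks. These have $3+2\cdot9=21$ forks.

In the resulting product, move all diagonal factors to the left. Let $D$ be the product of the diagonal factors applied before a given block. It does not depend on the numbers $c$, and its factor on wire 0 is $D_0(\alpha)$ with $0<\alpha\le\mu$. Now $D^{-1}E_i(\mathbf 1_{k,g})D$ is a positive multiple of $E_i(\mathbf 1_{k,g})$. Also, $D^{-1}E_i(\mathbf 1_g)D$ is a positive multiple of $E_i(p_g)$, where $p_g$ is supported on $G\times\{g\}$ and
$$p_g(0,g)=1,\qquad p_g(g,g)=\alpha^2,\qquad p_g(k,g)=\alpha\quad(k\ne0,g).$$
Every $\rho\in\mathcal C_\mu$ has the expansion
$$\rho=\sum_{g\in G^*}\rho(0,g)\,p_g+\sum_{k,g\in G^*}\big(\rho(k,g)-\rho(0,g)p_g(k,g)\big)\mathbf 1_{k,g},$$
whose coefficients are positive and linear in $\rho$.

Since $(1+E_i(\rho))(1+E_i(\rho'))=1+E_i(\rho+\rho')$, the twelve blocks of the $l$th letter contribute $1+\varepsilon E_{i_l}(\rho_l)$ for suitable positive numbers $c$. These numbers are linear in $\varepsilon\rho_l$, so they are less than 1 when $\varepsilon$ is small. Finally, by the choice of $\nu$, one more edge on each wire brings the diagonal factor to $D_0(\mu^2)\prod_iD_i(\mu)$. ∎

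The case $L=1$ already gives Theorem 4.

*Proof of Theorem 4.* For $a\in P$ and $\varphi\in\mathbb R^{G\times G^*}$, set $\varphi(k,0)=1$ and define
$$M[a,\varphi]\,|k,g\rangle=a(k+g)\,\varphi(k,g)\,|k+g\rangle .$$
A circuit from two wires to one becomes a three-leaf network when its output is merged with an outgroup. The coefficients of its operator are then the coordinates (1). Conversely, a three-leaf network with an outgroup gives such a circuit, once the parameters of the two root edges are multiplied.

Let $H$ be the following circuit on wires 0 and 1. Apply an edge $d$ to wire 1, then $J_1(\pi)$, and then the circuit of Lemma 3 with $L=1$. Discard wire 1 and apply an edge $d'\in P$ to wire 0. This circuit has 22 forks. By (2), its operator is $M[\mu^2d',\varphi]$, where
$$\varphi(k,g)=d(g)\big(\pi+(1-\pi)\varepsilon\rho(k,g)\big).$$
If $\pi<1$ and $d$ is positive, the map from $(d',\rho)$ to the 15 free coordinates is a submersion.

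Take $\rho=\mathbf 1$, $d'=a/\mu^2$ and $\mu$ close to 1. Lemma 2 gives two conclusions for all $a,b\in P$:

- $M[a,b]\in\mathcal R_H$, where $b$ stands for $(k,g)\mapsto b(g)$. Here we take $\pi=\mu$ and $d=b/(\mu+(1-\mu)\varepsilon)$.
- $M[a,\varepsilon\mathbf 1]\in\mathcal R_H$ for some $\varepsilon>0$. Here we take $\pi=0$ and $d=(1,1,1)$.

Root $T$ on a pendant edge, so that it has an outgroup $o$. Around the edge of the split, wires 0 and 1 merge, pass an edge $a$, merge with wire 2, and pass an edge $a'$. Write the parameter of the edge on wire 1 as $b^2$, and leave the first factor $b$ in place. The rest of this part of the circuit is
$$|k,g,g'\rangle\mapsto b(g)\,a(k+g)\,a'(k+g+g')\,|k+g+g'\rangle.\tag{3}$$

Replace it as follows. Fork wire 1 with probability $\delta$. Feed wires 0 and 1 into a copy of $H$ with operator $M[a,\varphi]$, and merge the output with wire 2. Feed the result and the side wire into a copy of $H$ with operator $M[a',\varepsilon\mathbf 1]$.

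For $g=0$ the new operator agrees with (3). For $g\ne0$ its coefficient is
$$\big((1-\delta)\,\varphi(k,g)\,a(k+g)+\delta\varepsilon\,a(k)\big)\,a'(k+g+g').$$
This agrees with (3) for a unique $\varphi$, which tends to $b$ as $\delta\to0$. For small $\delta>0$ we therefore have $M[a,\varphi]\in\mathcal R_H$, and all parameters of the new network can be taken in $\Theta$.

The new network has $1+22+22=45$ reticulations and does not depend on the parameters of $T$. It has no parallel edges, because the two outputs of a fork are never merged directly with each other. Let $x_i$ be a leaf below wire $i$. Choosing the side wire at the new fork displays the quartet $x_0x_2|x_1o$, whereas the split $A-B$ requires $x_0x_1|x_2o$. ∎

## 4 Algebraic properties of attachment operators

Let $\mathcal A$ be the algebra generated by the identity and all $E_i(\rho)$. It is a direct sum $\bigoplus_{I\subseteq\{1,\dots,m\}}\mathcal A_I$, where $\mathcal A_I$ is spanned by the products that use exactly the indices in $I$. The sum is direct because such a product empties exactly the wires in $I$.

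For $t\in\mathbb R^m$, multiplying $\mathcal A_I$ by $\prod_{i\in I}t_i$ defines an algebra endomorphism $\gamma\mapsto\gamma^{(t)}$. It sends $E_i(\rho)$ to $t_iE_i(\rho)$.

Let $\Gamma_j$ be the group generated by the operators $1+E_i(\rho)$ with $i\le j$ and $\rho$ arbitrary, so that $\Gamma_0=\{1\}$. Each map $\gamma\mapsto\gamma^{(t)}$ sends $\Gamma_j$ into itself, and $\gamma^{(0)}=1$ for $\gamma\in\Gamma_j$. Put
$$L_j=\operatorname{span}\{\gamma E_j(\rho)\gamma^{-1}:\ \gamma\in\Gamma_{j-1},\ \rho\in\mathbb R^{G\times G^*}\}.$$
Since $L_jL_j=0$, every element of $\Gamma_j$ has the form $(1+\ell)\gamma$ with $\ell\in L_j$ and $\gamma\in\Gamma_{j-1}$. Setting $t_j=0$ recovers $\gamma$, and hence $\ell$. By induction, $\Gamma_j$ is a submanifold of $\mathcal A$ diffeomorphic to $L_j\times\Gamma_{j-1}$.

A *star* in $\Gamma_j$ is an element $\prod_{i\le j}(1+c_iS_i)$ with all $c_i>0$. We show that products with coefficients in $\mathcal C_\mu$ cover a neighbourhood of some star. The use of symmetries to cancel unwanted terms is in the spirit of local controllability arguments (Sussmann 1987).

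**Lemma 4.** *For each $j\le m$ there is a word $w_j=(i_1,\dots,i_L)$ with the following property. For every $0<\mu<1$, the map*
$$\mathcal C_\mu^{\,L}\to\Gamma_j,\qquad(\rho_1,\dots,\rho_L)\mapsto\big(1+E_{i_1}(\rho_1)\big)\cdots\big(1+E_{i_L}(\rho_L)\big)$$
*is a submersion at some point whose image is a star.*

*Proof.* For $j=0$ take the empty word. For $j\ge1$, let $\sigma\in\Gamma_{j-1}$ be the star given by induction. The products along $w_{j-1}$ with coefficients in $\mathcal C_\mu$ cover a neighbourhood $W$ of $\sigma$ in $\Gamma_{j-1}$.

Put $d=\dim L_j$ and $s=2^{j-1}d$. Given $\gamma_1,\dots,\gamma_s\in\Gamma_{j-1}$, set
$$\eta_l=\sigma^{-l}\gamma_l\sigma^l\quad(1\le l\le s),\qquad\eta_0=\eta_{s+1}=1,\qquad\zeta_l=\eta_l^{-1}\sigma\eta_{l+1}\quad(0\le l\le s).$$
By continuity, there is a neighbourhood $O$ of $1$ in $\Gamma_{j-1}$ such that all $\zeta_l$ lie in $W$ whenever all $\gamma_l$ lie in $O$. We may take $O$ to be invariant under the $2^{j-1}$ *sign changes*, that is, the maps $\gamma\mapsto\gamma^{(t)}$ with $t_i=\pm1$ for $i<j$ and $t_i=1$ otherwise.

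We first choose $\gamma_1,\dots,\gamma_d\in O$ so that the operators
$$\gamma_l\sigma^lE_j(\rho)\sigma^{-l}\gamma_l^{-1}\qquad(1\le l\le d,\ \rho\text{ arbitrary})\tag{4}$$
span $L_j$. To see that this is possible, fix $l$ and suppose that a linear functional $\lambda$ on $L_j$ vanishes on (4) for all $\gamma_l\in O$ and all $\rho$. For any $\gamma\in\Gamma_{j-1}$, substituting $\gamma_l=\gamma^{(t)}$ gives a polynomial in $t$ that vanishes near $0$, and hence at $(1,\dots,1)$. As $\gamma\sigma^l$ ranges over all of $\Gamma_{j-1}$, we get $\lambda=0$. So each successive $\gamma_l$ can be chosen to enlarge the span, until the span is $L_j$.

Complete the list to $\gamma_1,\dots,\gamma_s$ by appending the images of $\gamma_1,\dots,\gamma_d$ under all non-identity sign changes, with multiplicity. Averaging $\gamma S_j\gamma^{-1}$ over the sign changes removes every component except the one in $\mathcal A_{\{j\}}$, which is $S_j$. Hence
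$$\sum_{l=1}^s\gamma_lS_j\gamma_l^{-1}=sS_j.\tag{5}$$

For $\gamma\in W$ and $\rho_1,\dots,\rho_s\in\mathcal C_\mu$, consider
$$\zeta_0\big(1+E_j(\rho_1)\big)\zeta_1\big(1+E_j(\rho_2)\big)\cdots\big(1+E_j(\rho_s)\big)\zeta_s\,\gamma .$$
This is a product with coefficients in $\mathcal C_\mu$ along a word $w_j$ made of $s+2$ copies of $w_{j-1}$ and $s$ letters $j$. The word does not depend on $\mu$. Since $\zeta_0\cdots\zeta_{l-1}=\gamma_l\sigma^l$ and $\zeta_0\cdots\zeta_s=\sigma^{s+1}$, the product equals
$$\Big(1+\sum_{l=1}^s\gamma_l\sigma^lE_j(\rho_l)\sigma^{-l}\gamma_l^{-1}\Big)\,\sigma^{s+1}\gamma .$$

Take all $\rho_l=\mathbf 1$, and take $\gamma=\sigma$ with the coefficients given by induction. As $\sigma$ commutes with $S_j$, equation (5) shows that the value is $(1+sS_j)\sigma^{s+2}$, which is a star. Varying the $\rho_l$ gives all directions in $L_j$, because the operators (4) span it. Varying the coefficients of $\gamma$ gives all directions in $\Gamma_{j-1}$. So the map is a submersion at this point. ∎

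Multiplying all coefficients by $\varepsilon>0$ applies the automorphism with $t=(\varepsilon,\dots,\varepsilon)$. It preserves the submersion property and replaces each $c_i$ by $\varepsilon c_i$.

The next lemma shows that $\Gamma_m$ can act on each pattern separately. For $h,\omega\in G^m$, write $h\preceq\omega$ if $\omega_i=h_i$ whenever $h_i\ne0$. In $|k;\omega\rangle$, the first entry is the charge of wire 0.

**Lemma 5.** *For every non-zero $h\in G^m$ there is an operator $B_h$ such that*

1. *$1+\tau B_h\in\Gamma_m$ for all real $\tau$;*
2. *$B_h|k;\omega\rangle=0$ unless $h\preceq\omega$;*
3. *$B_h|0;h\rangle$ is a positive multiple of $\big|\,|h|;0\big\rangle$.*

*Proof.* Let $e_{k',k}$ be the matrix unit on wire 0 that sends $|k\rangle$ to $|k'\rangle$. Let $z_h$ act on wires $1,\dots,m$ by sending $|\omega\rangle$ to $|\omega-h\rangle$ if $h\preceq\omega$, and to zero otherwise.

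By induction on the size of the support $I$ of $h$, we construct $B_h=Y_h\otimes z_h\in\mathcal A_I$ satisfying the first claim. The matrix $Y_h$ will be a positive multiple of $e_{|h|,0}$ if $|h|\ne0$, and of $e_{0,0}-e_{k,k}$ for some $k\in G^*$ if $|h|=0$. The other two claims follow from this form.

If $h$ has a single non-zero entry $h_i=g$, take the attachment operator $e_{g,0}\otimes z_h$.

Otherwise write $h=h'+h''$ with disjoint supports, where $h''$ has a single non-zero entry $g$. Put $k=|h'|$, and let $E$ be the attachment operator $e_{k+g,k}\otimes z_{h''}$. Products with a repeated index vanish, so
$$(1+E)(1+\tau B_{h'})(1-E)(1-\tau B_{h'})=1+\tau[E,B_{h'}].$$
Thus $B_h=[E,B_{h'}]=[e_{k+g,k},Y_{h'}]\otimes z_h$ satisfies the first claim. It remains to check the form of $Y_h$.

- If $k\ne0$, then $[e_{k+g,k},e_{k,0}]$ equals $e_{k+g,0}$ when $g\ne k$, and $e_{0,0}-e_{k,k}$ when $g=k$.
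- If $k=0$, then for $k'\in G^*$ the commutator $[e_{g,0},e_{0,0}-e_{k',k'}]$ equals $e_{g,0}$ when $g\ne k'$, and $2e_{g,0}$ when $g=k'$. ∎

## 5 Construction of universal networks

Both remaining theorems follow from the next lemma. In it we also allow the tree vertices of $N$ to have out-degree greater than two. Formula (1) applies unchanged.

**Lemma 6.** *For every such network $N$ there is a binary network $U$, possibly with parallel edges, such that $\mathcal M_N\subseteq\mathcal R_U$. If an outgroup $o$ of $N$ is specified, then $U$ can be chosen with outgroup $o$.*

*Proof.* We use induction on the number of vertices of $N$ other than the root and the leaves. If there are none, then $N$ has two leaves and $q(g,g)=a(g)a'(g)$. This parametrization is a submersion, so we take $U=N$.

Otherwise, choose such a vertex $u$ whose children are all leaves. None of these children is $o$. Fix a point of $\Theta_N$, with distribution $q$.

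*Case 1: $u$ is a reticulation.* Let $x$ be its child, and let $a$ be the parameter of the edge $ux$. Delete $u$ and $x$, and let the two edges that entered $u$ end in two new leaves. This gives a smaller network $N'$, with distribution $q'$, and
$$q(g,\omega)=a(g)\big((1-\delta)\,q'(g,0,\omega)+\delta\,q'(0,g,\omega)\big).$$
This formula defines a surjective affine map between the two ambient spaces. Take $U'$ for $N'$ by induction, and form $U$ by leading the two new pendant edges into a reticulation above $x$. Since $q'\in\mathcal R_{U'}$, we have $q\in\mathcal R_U$.

*Case 2: $u$ is a tree vertex.* Number the leaves other than $o$ as $1,\dots,m$. If no outgroup is specified, number all the leaves and ignore $o$ below. Let $C$ be the set of children of $u$, with pendant parameters $a_i$, and put $Z=\{1,\dots,m\}\setminus C$.

Deleting $C$ makes $u$ a leaf of a smaller network $N'$, with distribution $q'$. By induction, $q'\in\mathcal R_{U'}$ for a network $U'$ that depends only on $N'$ and $o$. Define $U$ by the following circuit.

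1. Create a wire 0 of charge zero, by a fork of probability 0 on wire 1.
2. For each $i\in C$, apply an edge $b_i$ to wire $i$, followed by $J_i(\mu)$.
3. Apply the circuit of Lemma 3 for the word $w_m$ of Lemma 4. Its operator is $D_0(\mu^2)\prod_iD_i(\mu)\cdot\gamma$, with $\gamma\in\Gamma_m$.
4. Discard the wires in $C$ into wire 0.
5. Feed wire 0 (as the leaf $u$), the wires in $Z$ and the wire of $o$ into $U'$.

The shape of $U$ does not depend on the parameters of $N$, and $o$ is an outgroup of $U$.

*Matching the distribution.* By Lemmas 3 and 4, for every $\mu$ we can choose the coefficients in step 3 so that $\gamma$ is a star $\sigma=\prod_i(1+c_iS_i)$ with $0<c_i<1-\mu$, and so that the map from the coefficients to $\gamma\in\Gamma_m$ is a submersion there. Put
$$b_i=\frac{a_i}{\mu+(1-\mu)c_i}\quad(i\in C),\qquad K=D_0(\mu^2)\prod_{i\in Z}D_i(\mu)(1+c_iS_i).$$
By (2), and because the $S_i$ commute, steps 1–4 have the same operator as the following procedure: apply $a_i$ to each wire $i\in C$, merge these wires into one wire 0, and then apply $K$.

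The operator $K$ is invertible, preserves the total charge, and fixes the all-zero state. Regarding $q'$ as a linear functional, we can therefore define a point $q''=q'K^{-1}$ in the ambient space of $N'$. As $\mu\to1$, we have $b_i\to a_i$ and $q''\to q'$.

The sets $P$ and $\mathcal R_{U'}$ are open, so we can fix $\mu$ such that all $b_i\in P$ and $q''\in\mathcal M_{U'}$. Give $U'$ parameters with distribution $q''$. Since $q''K=q'$, the distribution of $U$ is exactly $q$.

*Regularity.* Keep all these parameters fixed except for the coefficients in step 3. The distribution of $U$ is then a function $q_\gamma$ of $\gamma\in\Gamma_m$. We claim that $\gamma\mapsto q_\gamma$ is a submersion at $\sigma$.

A zero-sum pattern on $\mathcal X$ is determined by its entries on the leaves $1,\dots,m$, and we identify it with these entries. For two non-zero such patterns $h$ and $\omega$, let $\Delta(h,\omega)$ be the derivative of $q_\gamma(\omega)$ along the curve $\gamma=\sigma(1+\tau B_h)$ at $\tau=0$.

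On input $\omega$, the state after step 2 is a combination of basis states in which each wire $i\ge1$ has charge $\omega_i$ or $0$. By Lemma 5, $\Delta(h,\omega)=0$ unless $h\preceq\omega$.

For $\omega=h$, the only one of these basis states that $B_h$ does not annihilate is $|0;h\rangle$, and its coefficient is positive. The operator $B_h$ sends it to a positive multiple of $\big|\,|h|;0\big\rangle$. The star $\sigma$ fixes this state, and the diagonal factors multiply it by a positive number. Hence $\Delta(h,h)$ is a positive multiple of a coordinate of $q''$, and so is positive.

The square matrix $\Delta$ is thus triangular with respect to $\preceq$ and has non-zero diagonal, which proves the claim. Composing the two submersions and applying Lemma 2 gives $q\in\mathcal R_U$. ∎

We can now prove the main theorem, which we repeat here.

**Theorem 2.** *Let $\mathcal N$ be a finite set of networks on the same $n\ge4$ leaves. There is a triangle-free network $U$ such that, under K3P, $\mathcal M_N$ lies in the interior of $\mathcal M_U$ for every $N\in\mathcal N$. The same holds for every network that contains $U$.*

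*Proof.* For each $N\in\mathcal N$, Lemma 6 gives a network $U(N)$ with $\mathcal M_N\subseteq\mathcal R_{U(N)}$. By Lemma 1, some triangle-free network $U$ contains all the $U(N)$. If $U'$ contains $U$, Lemma 2 gives $\mathcal M_N\subseteq\mathcal R_{U'}$. The set $\mathcal R_{U'}$ is open in $\mathbb A_{\mathcal X}$ and contained in $\mathcal M_{U'}$. ∎

*Proof of Corollary 1.* Apply Theorem 2 to $\mathcal N=\{N\}$. This shows that the union of the models is open. By Lemma 1, some triangle-free network contains both $U$ and every rooted binary tree on $\mathcal X$, and its model contains $\mathcal M_N$. It has no non-trivial split, since such a split would belong to every displayed tree. ∎

*Proof of Theorem 3.* Root each unrooted binary tree on $\mathcal X$, and also the star tree, on the pendant edge of $o$. This does not change their models. Apply Lemma 6 to these finitely many trees, and then Lemma 1, keeping $o$ as an outgroup. By Lemma 2, for every large $r$ we obtain a triangle-free network $U_o$ with $r$ reticulations such that the open set $\mathcal R_{U_o}$ contains all of these tree models.

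For any network $N$ on $\mathcal X$, the set $\Theta_N\cap\psi_N^{-1}(\mathcal R_{U_o})$ is open. If the edge parameters are fixed and each inheritance probability tends to 0 or 1, then (1) tends to a point in the model of a displayed tree. If the pendant parameters are fixed and all other edge parameters tend to $(1,1,1)$, then (1) tends to a point in the model of the star tree, uniformly in the inheritance probabilities. In both cases the distribution eventually lies in $\mathcal R_{U_o}$. ∎

## 6 Discussion

Under K3P, some restriction on the competing networks is indispensable at every parameter value, even for recovering the tree of blobs. We close with the limits of this conclusion.

**The other two constraints.** Theorems 2–4 are false under JC and K2P. The reason is a linear test of the kind used by Štefankovič and Vigoda (2007) and Englander et al. (2025). Under these constraints there are distinct $g,k\in G^*$ with $a_e(g)=a_e(k)$ on every edge. Take four leaves, give all other leaves charge zero, and consider
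$$q(g,g,g,g)-q(g,g,k,k).$$
A displayed tree contributes zero if it induces the quartet $12|34$, and a positive amount otherwise. Hence a network that shares a distribution with a binary tree displays no other tree.

**Hybrids that cannot be disguised.** The open set in Theorem 3 cannot always be the whole parameter space. Fix $g\in G^*$, and let $q_{xy}$ be the coordinate with charge $g$ at $x$ and $y$ and zero elsewhere. If $o$ is an outgroup, then
$$q_{yz}\ge q_{yo}\,q_{zo}.$$
To see this, let lineages from $y$ and $z$ choose parents independently all the way to the root. The left side is the expected product of the $a_e(g)$ along both paths up to their first common vertex. The right side includes further factors, all at most 1.

Now take a 4-cycle in which $o$ is the hybrid, $y$ and $z$ are its neighbours, and $\delta=1/2$. As the pendant and reticulation edges become short, $q_{yz}$ tends to some $p<1$, while $q_{yo}$ and $q_{zo}$ tend to $(1+p)/2$. Since $(1+p)^2/4>p$, no network can present a sufficiently recent hybrid of this kind as an outgroup. Currie et al. (2026) observe a similar effect among the three JC triangle models.

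**Size and realism.** A network with $n$ leaves and $r$ reticulations has $6n-6+10r$ parameters under K3P. A model with non-empty interior therefore needs
$$r\ge\frac{4^{n-1}-6n+5}{10},$$
so the network in Theorem 2 must have exponential size. We have not tried to meet this bound. Our networks are far from tree-child, and their rates vary strongly between edges. The results therefore do not rule out identifiability within restricted classes, or the recovery of a simplest network that fits the data.

**Open questions.** What is the smallest level at which a K3P network can reproduce the distribution of a tree while displaying a different tree? By Brits et al. (2026) and Theorem 4, it lies between 2 and 45. And under K2P, where the displayed quartets are identifiable, can the hybrid of a 4-cycle be an outgroup in another network with the same distribution?
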